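# Optimistic Policy Iteration With Independently Sampling Agents: An Exact Discount Threshold for Smooth Factorization in KL Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when optimistic policy iteration (OPI) for multi-agent Markov Decision Processes (MDPs) with Kullback-Leibler (KL) control cost can be made to converge if the agents draw their moves independently. We consider all twice continuously differentiable rules that replace the Boltzmann joint policy at a state by a fully supported product policy. A rule must ignore additive constants in the value function, never undercharge the control cost, and be exact when the Boltzmann policy is already a product. For $n\ge2$ agents and polynomially decaying learning rates, we show that some rule and rollout length give convergence on every MDP if and only if the discount factor is at most $n/(3n-2)$. Above this threshold, each rule has an MDP on which the value estimates almost surely have no limit, for every initialization and rollout length. Independent sampling from the Boltzmann marginals, the rule in the KLC-OPI scheme of Nakhleh, Eksin and Ekin, fails in this way at every positive discount factor. The results hold for synchronous and for uniformly sampled asynchronous updates.

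## 1 Introduction

Suppose that two hunters in a Stag-Hare game [2] must choose between two stags, and pay a large cost if they choose differently. As the second stag becomes more attractive, a joint policy can move probability from "both chase the first" to "both chase the second" while almost never splitting the pair. Hunters who randomize independently cannot do this. If their policies change continuously, they pass through a point where they split half of the time. Making a stag more valuable can therefore make the hunters worse off, and the monotonicity behind dynamic programming is lost.

This matters for the KLC-OPI scheme of Nakhleh, Eksin and Ekin [1]. There, every agent computes the greedy joint policy, which is a Boltzmann distribution, and moves according to its own marginal during an $m$-step rollout. The convergence analysis [1, Theorem 4.4 and Corollary 5.2] treats the return as an unbiased evaluation of the joint policy. That is justified if the agents correlate their draws so as to sample the joint policy, and our results do not concern that case. With independent draws the return is in general biased.

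One might hope that the bias only displaces the limit, or that a better closed-form formula would restore convergence. Natural candidates are a few mean-field sweeps or an additive fit of the value function. We study all smooth *factorization rules* of this kind at once (Definition 3.1).

We show that they have an exact limit, at the discount factor
$$\gamma_n=\frac{n}{3n-2}.$$
This equals $1/2$ for two agents and decreases to $1/3$. For $\gamma>\gamma_n$, every rule fails to converge on some MDP, with probability one and regardless of the rollout length and initialization. For $\gamma\le\gamma_n$, we construct a rule that converges on every MDP with one-step rollouts, although its limit need not be optimal (Theorem 4.1). The same holds asynchronously (Corollary 5.1). The marginal rule fails for every $\gamma\in(0,1)$, even with two moves per agent (Corollary 6.1).

## 2 Related Work and Contributions

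### 2.1 Simulation-Based Optimistic Policy Iteration

Tsitsiklis [4] proved convergence of Monte Carlo OPI under uniform updates, and Winnicki and Srikant [5] treated single-trajectory updates with lookahead. The scheme in [1] applies the approach of [4] to the KL control model of Todorov [3]. Counterexamples for Monte Carlo OPI and exploring starts were given recently by Chen [6] and by Oliviers and Vinnicombe [7]. They concern a single agent whose table entries are updated at unequal frequencies. In our examples all states are updated equally often, with a common learning rate. The failure comes from independent sampling.

### 2.2 Smooth Backups and Factorized Policies

Littman and Szepesvári [8] showed that a nonexpansive backup suffices for convergence. Asadi and Littman [9] exhibited multiple fixed points for the Boltzmann-weighted average. They repaired it by choosing a smooth nonexpansive backup and then a policy to match it. We borrow this order of construction in Proposition 4.7. Proposition 4.5 shows that no nonexpansive repair exists among factorization rules.

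For cooperative agents, the closest result we know is due to Wang et al. [10]. They show that fitted Q-iteration with additive value functions and uniform data can diverge when $\gamma>4/5$. That result concerns one factorization and a restricted value class. Product policies are also known to have representation gaps [11] and suboptimal local optima [12], neither of which prevents convergence. Our lower bound keeps a full value table, uses on-policy rollouts, covers every rule in Definition 3.1, and is matched by a construction.

The counterexample is an odd ring of inverters, the classical design of a ring oscillator (see, e.g., [13]). The main work is to build the inverter from an arbitrary rule while excluding all additional equilibria.

## 3 Multi-Agent MDPs With KL Control Cost

### 3.1 Joint and Product Policies

There are $n\ge2$ agents, a finite joint state space $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$, a state cost $C:\mathcal S\to\mathbb R$, and a discount factor $\gamma\in(0,1)$. The uncontrolled kernel is a product, $P_0(s'|s)=\prod_iP_{i,0}(s_i'|s)$. Choosing a next-state law $q$ at $s$ costs $C(s)+D_{KL}(q\|P_0(\cdot|s))$. We write $V^q$ for the value of a stationary policy and $V^*$ for the optimal value over joint policies. In [1] the agents also have identical uncontrolled kernels. Our counterexamples satisfy this assumption, and our positive results do not need it.

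The support of $P_0(\cdot|s)$ is a product set. Listing sub-states in a fixed order identifies it with a box $A=[d_1]\times\dots\times[d_n]$. For $v\in\mathbb R^A$, define
$$\Lambda(v)=-\ln\sum_{z\in A}e^{-v(z)},\qquad \pi_v(z)=e^{\Lambda(v)-v(z)}.$$
With $H$ denoting entropy, every law $q$ on $A$ satisfies
$$q\cdot v-H(q)=\Lambda(v)+D_{KL}(q\|\pi_v).\tag{1}$$

Given a table $V\in\mathbb R^{\mathcal S}$, put $v_s(z)=\gamma V(z)-\ln P_0(z|s)$. The evaluation and optimal Bellman operators are
$$(\mathcal T^qV)(s)=C(s)+q\cdot v_s-H(q),\qquad(\mathcal TV)(s)=C(s)+\Lambda(v_s),$$
and the greedy joint policy is $\pi_{v_s}$. Let $L\subseteq\mathbb R^A$ be the subspace of additive functions $w(z)=\sum_iw_i(z_i)$. Then $\pi_v$ is a product exactly when $v\in L$.

### 3.2 Factorization Rules

**Definition 3.1.** A *factorization rule* specifies two $C^2$ maps on $\mathbb R^A$ for each box $A$ and each fully supported product law $P$ on $A$. The first gives a fully supported product law $q_v$. The second gives a *surcharge* $\kappa(v)\ge0$. They satisfy:

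1. $q_v$ and $\kappa(v)$ are unchanged when a constant is added to $v$.
2. If $v\in L$, then $q_v=\pi_v$ and $\kappa(v)=0$.

At state $s$ the agents use the maps for $P=P_0(\cdot|s)$. They sample independently from $q_{v_s}$ and record the cost
$$c_V(s)=C(s)+D_{KL}\big(q_{v_s}\|P_0(\cdot|s)\big)+\kappa(v_s).$$

The surcharge is needed to include [1], where the agents sample the marginals but record the KL cost of the joint policy. In this *marginal rule*, $q_v$ is the product of the marginals of $\pi_v$, and $\kappa(v)=H(q_v)-H(\pi_v)$. Two examples with $\kappa=0$ are the Boltzmann law of a least-squares additive fit to $v$, and a fixed positive number of mean-field sweeps started from $P$.

### 3.3 The Factorized Bellman Operator and Its Gain

The *backup* of a rule is
$$\varphi(v)=q_v\cdot v-H(q_v)+\kappa(v).$$
It satisfies $\varphi(v+c)=\varphi(v)+c$ for constants $c$, and $\varphi=\Lambda$ on $L$. Its *gain* is its Lipschitz constant for the maximum norm, $K=\sup_v\|\nabla\varphi(v)\|_1\in[1,\infty]$. We write $K_d$ for the gain when $P$ is uniform on $[d]^n$.

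Let $Q_V$ be the matrix with rows $\gamma q_{v_s}$. The factorized Bellman operator is
$$F(V)=c_V+Q_VV,\qquad\text{that is,}\qquad F(V)(s)=C(s)+\varphi(v_s).$$

## 4 KLC-OPI With Independent Sampling

### 4.1 The Scheme Description

As in [1], the agents start from a common table $V_0$, so their tables always agree. Fix a rollout length $m\in\{1,2,\dots,\infty\}$. At iteration $k$, the agents compute their product policy from $V=V_k$ and simulate one trajectory $s=s_0,s_1,\dots$ from each state. The trajectories are conditionally independent. The update is
$$V_{k+1}(s)=(1-\alpha_k)V_k(s)+\alpha_kG_k(s),\qquad G_k(s)=\sum_{t<m}\gamma^tc_V(s_t)+\gamma^mV(s_m),\tag{2}$$
with no terminal term if $m=\infty$. Throughout, the learning rates are deterministic, lie in $(0,1]$, and satisfy $\alpha_k=\Theta(k^{-\nu})$ for some $\nu\in(1/2,1]$.

Telescoping gives
$$G_k(s)-V(s)=\sum_{t<m}\gamma^t(F(V)-V)(s_t)+\sum_{t<m}\gamma^t\big[\gamma V(s_{t+1})-(Q_VV)(s_t)\big].\tag{3}$$
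The second sum consists of martingale differences. The mean drift is therefore
$$b_m(V)=\Big(\sum_{t<m}Q_V^t\Big)(F(V)-V).\tag{4}$$
The matrix in (4) equals $(I-Q_V^m)(I-Q_V)^{-1}$ and is invertible. Thus the zeros of $b_m$ are the fixed points of $F$.

### 4.2 The Convergence Threshold

We call an MDP *divergent* for a rule if, for every $m$, every $V_0$ and every learning rate sequence as above, $V_k$ converges in $\mathbb R^{\mathcal S}$ with probability zero.

**Theorem 4.1.** *Let $n\ge2$ and $\gamma_n=n/(3n-2)$.*

*(a) If $\gamma_n<\gamma<1$, every factorization rule has a divergent $n$-agent MDP with discount factor $\gamma$.*

*(b) There is a $C^\infty$ factorization rule for which (2) converges almost surely, on every $n$-agent MDP and from every $V_0$, whenever $\gamma\le\gamma_n$ and $m=1$. If $\gamma\le n/(5n-2)$, this holds for every $m$. The limit $V^\circ$ is the unique fixed point of $F$, and its policy $q^\circ$ satisfies $V^*\le V^{q^\circ}\le V^\circ$. Both inequalities are equalities if the optimal joint policy is a product at every state.*

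The proof has two parts. We show that the best gain achievable over all boxes is $3-2/n$. We also show that $\gamma K<1$ gives convergence for $m=1$, whereas $\gamma K_d>1$ gives a divergent MDP. We use two known results on stochastic approximation, in which $\mathcal F_k$ denotes the history before the noise $\xi_k$ is drawn.

**Lemma 4.2** (Proposition 4.4 in [14]). *Let $X_{k+1}(s)=(1-\alpha_k(s))X_k(s)+\alpha_k(s)(\Phi(X_k)(s)+\xi_k(s))$. Assume that the rates are $\mathcal F_k$-measurable, lie in $[0,1]$, and almost surely satisfy $\sum_k\alpha_k(s)=\infty$ and $\sum_k\alpha_k(s)^2<\infty$. Assume that $\mathbb E[\xi_k|\mathcal F_k]=0$ and $\mathbb E[\|\xi_k\|^2|\mathcal F_k]\le c(1+\|X_k\|^2)$. If $\|\Phi(X)-X^\circ\|_\infty\le\beta\|X-X^\circ\|_\infty$ for all $X$ and some $\beta<1$, then $X_k\to X^\circ$ almost surely.*

**Lemma 4.3** (Theorem 1 in [15]). *Let $X_{k+1}=X_k+\alpha_k(b(X_k)+\xi_k)$, with $b\in C^2$, $\mathbb E[\xi_k|\mathcal F_k]=0$, and rates as in Section 4.1. Suppose that $b(X^\circ)=0$ and that the Jacobian of $b$ at $X^\circ$ has an eigenvalue with positive real part. Suppose also that there are $c,c'>0$ such that, whenever $X_k$ is in a fixed neighborhood of $X^\circ$, we have $\|\xi_k\|_2\le c$ and $\mathbb E[(u\cdot\xi_k)^+|\mathcal F_k]\ge c'$ for all unit vectors $u$. Then $\Pr(X_k\to X^\circ)=0$.*

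**Lemma 4.4.** *Let $K$ be the largest gain among the states of an MDP. If $\gamma K<1$ and $m=1$, then $V_k$ converges almost surely to the unique fixed point of $F$. If $\gamma(K+2)<1$, this holds for every $m$.*

*Proof.* The map $F$ is a $\gamma K$-contraction. Let $V^\circ$ be its fixed point. By (4), the expected return is $\Phi(V)=F(V)+\sum_{1\le t<m}Q_V^t(F(V)-V)$. This equals $F(V)$ if $m=1$. For any $m$,
$$\|\Phi(V)-V^\circ\|_\infty\le\Big(\gamma K+\frac{\gamma(1+\gamma K)}{1-\gamma}\Big)\|V-V^\circ\|_\infty=\frac{\gamma(K+1)}{1-\gamma}\|V-V^\circ\|_\infty.$$
By (3), the noise is $O(1+\|V\|_\infty)$. Lemma 4.2 applies. ∎

### 4.3 A Lower Bound on the Gain

We offer the agents $d$ meeting points and charge more for those they favor. Brouwer's theorem then gives prices at which they fail to meet at any cheap point.

**Proposition 4.5.** *Every factorization rule satisfies $K_d\ge3-\frac2n-\frac{4n}{\sqrt d}$.*

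*Proof.* For $a\in[0,n]^d$, $j\in[d]$ and $z\in[d]^n$, put
$$w_{a,j}(z)=a_j+|\{i:z_i\ne j\}|,\qquad v_a(z)=\min_jw_{a,j}(z).$$
Fix $R>0$. Let $x_j(a)$ be the expected number of agents choosing $j$ under $q=q_{Rv_a}$. These functions are continuous and sum to $n$. By Brouwer's theorem, there is $a$ with
$$a_j=n\min\{1,\sqrt d\,x_j(a)\}\quad\text{for all }j.$$
Since some $x_j\le n/d$, we have $\min v_a=\min_ja_j\le n^2/\sqrt d$.

Call $j$ cheap if $a_j<n$, which implies $x_j<1/\sqrt d$. By independence, the probability that two agents choose the same cheap label is at most
$$\sum_{j\text{ cheap}}\frac{x_j^2}2\le\frac n{2\sqrt d}.$$
Outside this event, $w_{a,j}(z)\ge n-1$ for all $j$. As $v_a\ge0$, we get $q\cdot v_a\ge n-1-n^2/\sqrt d$. Using $\kappa\ge0$ and $H(q)\le n\ln d$,
$$\frac{\varphi(Rv_a)}R-\min v_a\ \ge\ n-1-\frac{2n^2}{\sqrt d}-\frac{n\ln d}R.\tag{5}$$

Now let $j$ minimize $a_j$, and put $w=w_{a,j}\in L$. Then $0\le w-v_a\le n$, so $\|v_a-(w-n/2)\|_\infty\le n/2$. Also $\varphi(Rw)=\Lambda(Rw)\le R\min v_a$. Hence
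$$\frac{\varphi(Rv_a)}R-\min v_a\le\frac n2(K_d-1).$$
Combine this with (5) and let $R\to\infty$. ∎

### 4.4 A Rule With Gain Below $3-2/n$

Fix a box $A$. Put $\lambda=1-1/n$ and $M=d_1+\dots+d_n+2$, and write $\operatorname{osc}v=\max v-\min v$. For $w\in L$, define
$$e(w,v)=\Lambda(w)+\max(v-w)-\Lambda(v)+\lambda\operatorname{osc}(v-w),$$
and let
$$E(v)=\inf_{w\in L}e(w,v),\qquad\rho(v)=\min_{w\in L}\operatorname{osc}(v-w).$$
Adding a constant to $v$ or $w$ does not change $e$. Since $\min(v-w)\le\Lambda(v)-\Lambda(w)\le\max(v-w)$,
$$\tfrac12\operatorname{osc}(v-w)\le e(w,v)\le2\operatorname{osc}(v-w),\qquad\tfrac12\rho\le E\le2\rho.\tag{6}$$
The function
$$U(v):=\Lambda(v)+E(v)=\inf_{w\in L}\big[\Lambda(w)+(1+\lambda)\max(v-w)-\lambda\min(v-w)\big]$$
is Lipschitz with constant $1+2\lambda=3-2/n$. Our backup will be a smoothed version of $U$.

For a finitely supported law $p$ on $L$, let $q[p]$ be the product of the marginals of $\sum_wp_w\pi_w$. The next lemma bounds the cost of letting each agent pick its own additive model from $p$.

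**Lemma 4.6.** *For every $v$, with $o_w=\operatorname{osc}(v-w)$,*
$$D_{KL}(q[p]\|\pi_v)\le\sum_wp_we(w,v)-\frac{E(v)}{4M},\tag{7}$$
$$D_{KL}(q[p]\|\pi_v)\le\tfrac12(2n+1)^2\max_{w:\,p_w>0}o_w^2.\tag{8}$$

*Proof.* Write $q=q[p]$. Shift each $w$ so that $\max(v-w)=0$, which gives $v\le w\le v+o_w$. Inequality (7) depends on $p$ only through the averages of $e(w,v)$ and of the marginals of $\pi_w$. By Carathéodory's theorem, we may assume in proving it that $p$ has at most $M$ atoms.

Draw $W_1,\dots,W_n$ independently from $p$. For $j\in[n]$, let $q^j$ be the product law whose $i$th marginal is that of $\pi_{W_{i+j}}$, with indices modulo $n$. Then $\mathbb Eq^j=q$. Since $W_1$ is additive,
$$\sum_jq^j\cdot v\le\sum_jq^j\cdot W_1=\sum_j\pi_{W_j}\cdot W_1\le\sum_j\Big(\pi_{W_j}\cdot W_j+o_{W_1}\mathbf 1\{W_j\ne W_1\}\Big).$$
The last step uses $W_1\le v+o_{W_1}\le W_j+o_{W_1}$. Take expectations and divide by $n$. Concavity of entropy, applied to each marginal, gives $H(q)\ge\sum_wp_wH(\pi_w)$. Therefore
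$$q\cdot v-H(q)\le\sum_wp_w\Lambda(w)+\lambda\sum_wp_w(1-p_w)o_w.$$
By (6), $\lambda\sum_wp_w^2o_w\ge\rho(v)/(2M)\ge E(v)/(4M)$. Now (1) gives (7).

For (8), let $o=\max o_w$. Each ratio $\pi_w/\pi_v$ lies in $[e^{-o},e^o]$. So each marginal of $q$ is within a factor $e^{2o}$ of the corresponding marginal of one fixed $\pi_w$. It follows that $\ell=\ln(q/\pi_v)$ satisfies $|\ell|\le(2n+1)o$. Since $D_{KL}(q\|\pi_v)=\ln\mathbb E_qe^{-(\ell-\mathbb E_q\ell)}$, Hoeffding's lemma gives (8). ∎

**Proposition 4.7.** *There is a $C^\infty$ factorization rule whose gain on every box is strictly less than $3-2/n$.*

*Proof.* If $L=\mathbb R^A$, then $\varphi=\Lambda$ has gain one. Otherwise put $\varepsilon=1/(8M)$. Let $\Pi$ be the orthogonal projection onto $L$, and let $r(v)=\|v-\Pi v\|_2$. The seminorms $r$ and $\rho$ both have kernel $L$, so $r$, $\rho$ and $E$ agree up to constant factors.

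*The policy.* The sets $O_w=\{v:e(w,v)<(1+\varepsilon)E(v)\}$, for $w\in L$, are open, are invariant under adding constants, and cover $\mathbb R^A\setminus L$. Working modulo constants, choose a smooth, locally finite partition of unity $p(v)=(p_w(v))_w$ subordinate to them. By (7),
$$D_{KL}(q[p(v)]\|\pi_v)\le(1-\varepsilon)E(v)\qquad(v\notin L).$$

On $O_w$, (6) gives $\operatorname{osc}(v-w)\le8\rho(v)$. Also $\operatorname{osc}(v-\Pi v)\le2r(v)$. By (8), there is $c_0>0$ such that every mixture $p'$ of $p(v)$ with the point mass at $\Pi v$ has $D_{KL}(q[p']\|\pi_v)\le c_0r(v)^2$.

Choose $\delta>0$ such that $c_0r^2\le(1-\varepsilon)E$ whenever $r\le\delta$. Give the point mass a weight that is a smooth function of $r^2$, equal to one for $r\le\delta/2$ and to zero for $r\ge\delta$. Then $q_v=q[p']$ is smooth on $\mathbb R^A$, ignores constants, equals $\pi_v$ on $L$, and satisfies
$$D_{KL}(q_v\|\pi_v)\le\min\{c_0r(v)^2,\ (1-\varepsilon)E(v)\}.\tag{9}$$

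*The backup.* Fix $\eta>0$. Mollify $U$ to obtain a smooth $U_\eta$ with $|U_\eta-U|\le\eta$. This preserves the Lipschitz bound and the identity $U(v+c)=U(v)+c$. Choose a smooth $\chi$ with $0\le\chi'\le1$, with $\chi=0$ on $(-\infty,\eta]$, and with $\chi'=1$ on $[2\eta,\infty)$. Define
$$\varphi=\Lambda+(1-\varepsilon)\chi(U_\eta-\Lambda)+\zeta,\qquad\zeta=\frac{6\eta c_0r^2}{c_0r^2+3\eta}.$$

We have $\chi(U_\eta-\Lambda)\ge(E-3\eta)^+$ and $\zeta\ge\min\{c_0r^2,3\eta\}$. Hence $\varphi-\Lambda$ is at least the right side of (9), and it vanishes on $L$. So $\kappa(v)=\varphi(v)-\Lambda(v)-D_{KL}(q_v\|\pi_v)$ is an admissible surcharge. By (1), the resulting rule has backup $\varphi$.

Finally, $\nabla\varphi=(1-\tau)\nabla\Lambda+\tau\nabla U_\eta+\nabla\zeta$ for some $\tau=\tau(v)\in[0,1-\varepsilon]$, and $\|\nabla\zeta\|_1=O(\sqrt\eta)$ uniformly. Thus
$$K\le\varepsilon+(1-\varepsilon)(3-2/n)+O(\sqrt\eta),$$
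which is less than $3-2/n$ for small $\eta$. ∎

### 4.5 From Large Gain to Nonconvergence

Failure of contraction does not by itself imply nonconvergence. We now build an MDP whose only equilibrium is unstable. Assume $\gamma K_d>1$, so that $d\ge2$. Let $\varphi$ be the backup for the uniform law on $A=[d]^n$.

A *gate* has one *port* for each $z\in A$. Port $z$ reads a signal $y_z$ and has a constant offset $c_z$. The gate outputs
$$\varphi\big((\gamma y_z+c_z)_{z\in A}\big).\tag{10}$$
We require that some two ports read the same signal with different offsets. This will keep the rollout noise nondegenerate.

A *circuit* is a finite acyclic network of gates, one of which is the output. Its signals are one input $x$, the constant $0$, and the outputs of gates. Circuit functions are closed under composition. By shifting offsets, we can also add constants to their inputs and outputs.

**Lemma 4.8.** *There is a circuit function $h:\mathbb R\to\mathbb R$ with $h(0)=0$ and $h'(0)<-1$, for which $0$ is the only periodic point of odd period.*

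*Proof.* **Step 1: three gates.** Let all ports read $x$, with nonconstant offsets $c$ normalized by $\varphi(c)=0$. This *wire* computes $\gamma x$.

Next, let port $z$ read $x$ with offset $z_2$ if $z_1=1$, and read $0$ with offset $z_2+\ln(d-1)$ otherwise. The argument of $\varphi$ is then additive, so $\varphi=\Lambda$. After a shift of the output, this gate computes
$$\sigma(x)=-\ln(1+e^{-\gamma x}).$$
The derivative $\sigma'$ decreases strictly from $\gamma$ to $0$.

Finally, choose $v^0$ with $\beta:=\gamma\|\nabla\varphi(v^0)\|_1>1$. We may assume that its entries are distinct and that $\varphi(v^0)=0$. Use the offsets $v^0$. Let port $z$ read $x$ if $\partial_z\varphi(v^0)>0$, and a second signal $y$ otherwise. The output $\Psi(x,y)$ satisfies
$$\Psi(0,0)=0,\qquad\Psi(x+c,y+c)=\Psi(x,y)+\gamma c,\qquad(\partial_x\Psi-\partial_y\Psi)(0,0)=\beta.$$

**Step 2: amplification.** Iterate the map $(x,y)\mapsto(\Psi(x,y),\Psi(y,x))$ a total of $T\ge1$ times. The derivative of this map at the origin has eigenvalue $\gamma$ on $(1,1)$ and eigenvalue $\beta$ on $(1,-1)$. The first coordinate of the iterate therefore has the form $\gamma^Ty+\psi(x-y)$, where
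$$\psi(0)=0,\qquad\psi'(0)=(\gamma^T+\beta^T)/2.$$

For $\theta\in[0,1]$, feed in the pair $(\sigma(x+\theta)-\sigma(\theta),\ \sigma(x)-\sigma(0))$. Its difference $t_\theta(x)$ lies in $[-2,2]$. We obtain a circuit function $g_\theta$ with $g_\theta(0)=0$ and
$$g_\theta'(x)=\gamma^T\sigma'(x)+\psi'(t_\theta(x))\big(\sigma'(x+\theta)-\sigma'(x)\big).$$
Fix $T$ large enough that $g_1'(0)<-1$. Since $\psi'$ is bounded on $[-2,2]$, the map $(\theta,x)\mapsto g_\theta(x)$ is Lipschitz. For the same reason, there is $X>0$ such that $|g_\theta'(x)|\le\gamma$ for all $|x|\ge X$ and all $\theta$.

**Step 3: an amplifier with a trapping interval.** The function $\theta\mapsto\max_{|x|\le X}|g_\theta'(x)|$ is continuous, is below one at $\theta=0$, and is above one at $\theta=1$. Let $\theta_*$ be the largest parameter at which it equals one. Take $\theta_j>\theta_*$ tending to $\theta_*$, with maximizers $x_j$ that converge. Put
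$$\tilde g_j(x)=g_{\theta_j}(x_j+x)-g_{\theta_j}(x_j),\qquad f_j=\tilde g_j\circ\tilde g_j.$$
These are circuit functions with $f_j(0)=0$ and $f_j'(0)>1$. By Step 2 they converge uniformly on $\mathbb R$, and their derivatives converge locally uniformly. The limit $f$ satisfies $f(0)=0$, $f'(0)=1$ and $|f'|\le1$, with $|f'(x)|\le\gamma$ for large $|x|$.

The component of $\{f'=1\}$ containing $0$ is thus a compact interval, possibly a point, on which $f$ is the identity. Enlarge it slightly on both sides to a compact interval $Y$ on which $f'>0$. By maximality of the component, $f$ moves both endpoints of $Y$ strictly inward. Hence $Y$ contains the $\delta$-neighborhood of $f(Y)$ for some $\delta>0$.

Choose $u=f_j$ with $u'>0$ on $Y$ and $\sup|u-f|<\delta$. If $x'$ is the point of $Y$ nearest to $x$, then $|u(x)-f(x')|<\delta+|x-x'|$. Consequently,
$$\operatorname{dist}(u(x),Y)\le\operatorname{dist}(x,Y)\qquad\text{for all }x.\tag{11}$$

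**Step 4: inversion.** Choose $r_0,r_1>0$ with $[-r_0,r_0]\subseteq Y\subseteq[-r_1,r_1]$. Using $l$ wires, form $\iota(x)=g_1(\gamma^lx)$. For large $l$, we have $\iota'<0$ on $Y$, and the Lipschitz constant $c<1$ of $\iota$ satisfies $cr_1/(1-c)\le r_0$. Let $h=\iota\circ u\circ\dots\circ u$, with enough copies of $u$ that $h'(0)<-1$.

By (11), $|h(x)|\le c(r_1+|x|)$. Every periodic orbit therefore lies in $[-r_0,r_0]\subseteq Y$. Since $u(Y)\subseteq Y$, the function $h$ is strictly decreasing on $Y$. It fixes $0$, so every other periodic orbit alternates in sign and has even period. ∎

**Proposition 4.9.** *If $\gamma K_d>1$, the rule has a divergent MDP. In this MDP the agents have identical uncontrolled kernels, each uniform on $d$ sub-states at every joint state.*

*Proof.* **The MDP.** Take an odd number $N\ge3$ of copies of the circuit for $h$, with $N$ chosen below. Connect them in a ring, so that each reads the output of the preceding copy. Add one wire gate $g_0$ that reads its own output, and use that output in place of the constant $0$.

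Every agent has sub-state space $\{\text{gates}\}\times[d]$. Identify the ports of a gate $g$ with the joint states in $A_g=(\{g\}\times[d])^n$. If port $z$ has offset $c_z$ and reads gate $g'$, set
$$P_0(\cdot|z)=\text{uniform on }A_{g'},\qquad C(z)=(c_z-n\ln d)/\gamma.$$
At all remaining joint states, set $C=0$ and let $P_0$ be uniform on $A_{g_0}$.

**The equilibrium is unique.** Put $y_g(V)=\varphi((\gamma V(z)+n\ln d)_{z\in A_g})$. For a port $z$ reading $g'$, the equation $F(V)(z)=V(z)$ says
$$\gamma V(z)+n\ln d=\gamma y_{g'}(V)+c_z.\tag{12}$$
Thus fixed points of $F$ correspond bijectively to solutions of the gate equations (10). These force $y_{g_0}=\gamma y_{g_0}$, so $y_{g_0}=0$. The outputs of the $N$ copies then form an orbit of $h$ of odd period, so they are all zero.

Hence $F$ has exactly one fixed point $V^\circ$. Its values are the same in each copy and do not depend on $N$. By (12) and the requirement on gates, $V^\circ$ is nonconstant on every $A_g$.

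**The equilibrium is unstable.** Let $Q=Q_{V^\circ}$, and let $J$ be the Jacobian of $F$ at $V^\circ$. By (4), the Jacobian of $b_m$ there is $-(\sum_{t<m}Q^t)(I-J)$. Both $Q$ and $J$ are block triangular for the partition into ports of $g_0$, ports of the ring, and remaining states.

On the ring both matrices are block circulant, and each copy depends only on itself and its predecessor. For every $\omega$ with $\omega^N=1$, the spectrum of the Jacobian of $b_m$ therefore contains that of
$$B_m(\omega)=-\Big(\sum_{t<m}Q(\omega)^t\Big)(I-J_0-\omega J_1),\qquad Q(\omega)=Q_0+\omega Q_1.$$
Subscripts $0$ and $1$ denote the blocks within a copy and to its predecessor. They do not depend on $N$, and $\|Q(\omega)\|_\infty\le\gamma$ whenever $|\omega|=1$.

The circuit is acyclic, so $J_0$ is nilpotent. Moreover $J_1=\mathbf a\boldsymbol\ell^{\top}$, where $\mathbf a$ indicates the ports that read the input and $\boldsymbol\ell$ is the gradient of $y_g$ for the output gate. The chain rule gives $h'(0)=\boldsymbol\ell^\top(I-J_0)^{-1}\mathbf a$. Hence
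$$\det(I-J_0-\omega J_1)=1-\omega h'(0).$$

At $\omega=-1$ this is negative. The real matrix $\sum_{t<m}Q(-1)^t=(I-Q(-1)^m)(I-Q(-1))^{-1}$ has positive determinant, because $\|Q(-1)\|_\infty<1$. So $\det(xI-B_m(-1))$ is negative at $x=0$, and $B_m(-1)$ has a positive real eigenvalue.

The largest real part of an eigenvalue of $B_m(\omega)$ is continuous on the compact space $\{1,2,\dots,\infty\}\times\{|\omega|=1\}$. It is therefore positive for all $m$ on one neighborhood of $\omega=-1$. Choose $N$ odd and so large that the $N$th root of unity $-e^{\mathrm i\pi/N}$ lies in this neighborhood. Then $V^\circ$ is linearly unstable for every $m$.

**The iterates have no limit.** Write (2) as $V_{k+1}=V_k+\alpha_k(b_m(V_k)+\xi_k)$. The drift is $C^2$, and the noise is bounded on bounded sets. By the martingale convergence theorem, $\sum_k\alpha_k\xi_k$ converges almost surely on the event that $V_k$ is bounded. Since $\sum_k\alpha_k=\infty$, any limit of $V_k$ is almost surely a zero of $b_m$, and so equals $V^\circ$.

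At $V^\circ$ the first sum in (3) vanishes. The first martingale difference in (3) has positive variance, because the policy has full support on a set $A_g$ where $V^\circ$ is nonconstant. The trajectories are independent, so the noise covariance at $V^\circ$ is diagonal and positive definite. By continuity it is uniformly positive definite nearby.

A centered variable $Z$ with $|Z|\le c$ satisfies $\mathbb EZ^+\ge\mathbb EZ^2/(2c)$. Thus Lemma 4.3 applies and gives $\Pr(V_k\to V^\circ)=0$. ∎

We can now prove the main theorem.

*Proof (Theorem 4.1).* If $\gamma>\gamma_n$, Proposition 4.5 gives $\gamma K_d>1$ for large $d$. Proposition 4.9 then proves (a).

For (b), use the rule of Proposition 4.7. An MDP has finitely many states, so its largest gain satisfies $K<3-2/n$. Hence $\gamma\le\gamma_n$ implies $\gamma K<1$, and $\gamma\le n/(5n-2)$ implies $\gamma(K+2)<1$. Lemma 4.4 gives convergence.

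Since $\kappa\ge0$, we have $V^\circ\ge\mathcal T^{q^\circ}V^\circ$. Iterating gives $V^\circ\ge V^{q^\circ}\ge V^*$. If the optimal policy is a product at every state, then $F(V^*)=\mathcal TV^*=V^*$, so $V^\circ=V^*$. ∎

**Remark 4.10.** Some regularity of the rule is necessary in (a). Minimizing $q\cdot v-H(q)$ exactly over product laws gives a $1$-Lipschitz backup, and hence convergence for $m=1$ and every $\gamma<1$. The proof of Proposition 4.5 needs only continuity of the policy, so for large $d$ this minimizer has no continuous selection.

## 5 The Asynchronous Scheme

The asynchronous scheme of [1] draws a uniformly random set $\mathcal D_k$ of $D$ distinct states at each iteration, independently of the past. It applies (2) on $\mathcal D_k$ and leaves the other entries unchanged.

**Corollary 5.1.** *Theorem 4.1 and Proposition 4.9 hold for the asynchronous scheme, with the same rule and the same MDPs, for every $1\le D\le|\mathcal S|$.*

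*Proof.* For convergence, apply Lemma 4.2 with $\alpha_k(s)=\alpha_k\mathbf 1\{s\in\mathcal D_k\}$. These rates are square summable and almost surely have infinite sum.

For nonconvergence, the drift becomes $(D/|\mathcal S|)b_m$, which has the same unique unstable zero. At $V^\circ$, the variables $G_k(s)-V^\circ(s)$ are centered and independent of each other and of $\mathcal D_k$. The noise covariance there is thus $D/|\mathcal S|$ times the synchronous one. The last part of the proof of Proposition 4.9 applies unchanged. ∎

## 6 The Marginal Rule: Two Stags

We return to the example of the introduction. Call a rule *asymptotically greedy* if, for the uniform law on each $[d]^n$, we have $\varphi(Rv)/R\to\min v$ as $R\to\infty$ whenever $v$ has a unique minimizer. Such rules, which include the marginal rule, fail well below the threshold.

**Corollary 6.1.** *Let $n\ge2$ and $\gamma\in(0,1)$. The marginal rule has a divergent MDP in which each agent has two available moves at every state. Every asymptotically greedy factorization rule also has a divergent MDP. Both statements hold synchronously and asynchronously.*

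*Proof.* The marginal rule has backup $\varphi(v)=q_v\cdot v-H(\pi_v)$. On $[2]^n$, let $v^t$ equal $0$ at $(1,\dots,1)$, equal $t$ at $(2,\dots,2)$, and equal $B>1$ elsewhere.

At $t=0$, symmetry makes every marginal uniform. Hence $\varphi(v^0)\ge B/2-n\ln2$.

At $t=\ln B$, the Boltzmann law puts mass at most $2^n/B$ outside $(1,\dots,1)$. The product of its marginals puts mass at most $n2^n/B$ there, so $\varphi(v^{\ln B})\le n2^n$. Therefore
$$K_2\ge\frac{B/2-n\ln2-n2^n}{\ln B}\longrightarrow\infty\qquad(B\to\infty).$$

Now take an asymptotically greedy rule, and choose $d$ with $2n^2/\sqrt d<n-1$. If $K_d$ were finite, the functions $v\mapsto\varphi(Rv)/R$ would be uniformly Lipschitz. They converge to $\min v$ on a dense set, so they would converge uniformly on $[0,2n]^A$. This contradicts (5), and so $K_d=\infty$.

Proposition 4.9 and Corollary 5.1 complete the proof in both cases. ∎

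These MDPs meet the modeling assumptions of [1]. The conclusion covers $\alpha_k=1/(k+1)$ and all initial tables, including those with $\mathcal TV_0\le V_0$. The convergence guarantees of [1] therefore do not extend to independent sampling from the marginals at any positive discount factor.

## 7 Conclusion

We showed that a smooth factorization rule and a rollout length that make OPI converge on all $n$-agent MDPs with KL control cost exist exactly when $\gamma\le n/(3n-2)$. A guarantee at larger discount factors requires leaving this class of schemes, for example by correlating the agents' draws or by using a discontinuous improvement step.

The results are worst-case statements. We have not bounded the size of the divergent MDPs or the amplitude of their oscillations. The convergent rule uses a surcharge, and we make no claim that it is efficiently computable. The exact threshold remains open for rules without a surcharge, where it is at most $n/(3n-2)$, and for a prescribed $m\ge2$, where it lies between $n/(5n-2)$ and $n/(3n-2)$.

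## References

[1] K. Nakhleh, C. Eksin, and S. Ekin. Simulation-based optimistic policy iteration for multi-agent MDPs with Kullback-Leibler control cost. arXiv:2410.15156, 2024.

[2] H. J. Kappen, V. Gómez, and M. Opper. Optimal control as a graphical model inference problem. *Machine Learning*, 87:159–182, 2012.

[3] E. Todorov. Linearly-solvable Markov decision problems. In *NIPS*, 2006.

[4] J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3:59–72, 2002.

[5] A. Winnicki and R. Srikant. On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation. arXiv:2301.09709, 2023.

[6] Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: A certified counterexample. arXiv:2606.15978, 2026.

[7] O. Oliviers and G. Vinnicombe. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026.

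[8] M. L. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. In *ICML*, 1996.

[9] K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. In *ICML*, 2017.

[10] J. Wang, Z. Ren, B. Han, J. Ye, and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. In *NeurIPS*, 2021.

[11] N. Gupta, J. Z. Hare, J. Milzman, R. Kannan, and V. Prasanna. Action-graph policies: Learning action co-dependencies in multi-agent reinforcement learning. arXiv:2602.17009, 2026.

[12] Y. Zhang, Y. Murthy, L. Shi, and A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

[13] M. B. Elowitz and S. Leibler. A synthetic oscillatory network of transcriptional regulators. *Nature*, 403:335–338, 2000.

[14] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

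[15] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2):698–712, 1990.
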